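# A Short Convergence Proof for Iteratively Regularized Gradient Tracking Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone game can have many Nash equilibria of very different social cost. Qiu, Yousefian, and Zhang analyzed two methods, IR-Push-Pull and IR-DSGT, by which a network of agents computes the best one. They couple three error recursions and resolve them by a determinant estimate in the deterministic case and by a simultaneous induction in the stochastic case. We prove both convergence theorems by one short argument. Each error is bounded in terms of a single scalar, a running maximum of the size of the gradient tracker. That size is then at most a constant plus a vanishing multiple of its own running maximum, so it is bounded. The argument needs no smallness condition on the initial stepsize. For IR-Push-Pull, it also improves both consensus rates from $O(k^{-(1-a-b)})$ to $O(1/k)$, where $a$ and $b$ are the decay exponents of the stepsize and the regularization parameter.

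## I. Introduction

A Nash equilibrium describes the outcome of competition among self-interested agents, and it need not be unique or efficient. A system designer therefore wants an equilibrium of least social cost. In an unconstrained game with smooth convex losses, the equilibria are the zeros of the mapping that stacks the players' partial gradients [2, Prop. 1.4.2]. When this mapping and the social cost are both spread over $m$ agents, the selection problem reads

$$
\min_{x\in\mathbb R^n}\ \sum_{i=1}^m f_i(x)\quad\text{s.t.}\quad \sum_{i=1}^m F_i(x)=0. \tag{1}
$$

Agent $i$ knows only $f_i$ and $F_i$ and communicates only with its neighbors.

Qiu, Yousefian, and Zhang [1] solve (1) by applying gradient tracking (GT) to the iteratively regularized (IR) mappings $F_i+\lambda_k\nabla f_i$. The stepsize $\gamma_k$ is of order $k^{-a}$, and $\lambda_k$ is of order $k^{-b}$. Three effects then occur at separate speeds. The network mixes geometrically, a regularized step contracts at rate $\gamma_k\lambda_k$, and the regularized solution moves at rate $O(1/k)$. This raises a question: *Can convergence be deduced directly from this separation, without solving a coupled system of error recursions?* We show that it can.

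### A. Related work

Tikhonov regularization of monotone problems is classical [2, Ch. 12], and single-loop IR schemes are studied in [3], [4]. The methods in [1] regularize Push-Pull [5] and DSGT [6]. Their analysis inherits from those papers a system of three linked inequalities, as does the precursor [7], where the $F_i$ are gradients.

The ideas used here come from two other lines of work. Nedić, Olshevsky, and Shi [8] proved linear convergence of GT by following a cycle of estimates in geometrically weighted running-maximum norms; see also [9]. Our argument is a version of this small-gain method with polynomial weights.

For centralized methods, Chen [10] analyzes the regularized forward step through the norm of its residual. Lemma 2(i) and the form of the residual recursion in Proposition 1 appear there for a quadratic regularizer. Related bounds on successive differences are in [11], [12].

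We also use a variant of Chung's lemma [13], the usual arguments for the Tikhonov trajectory [2], [4], and a standard change of variables for GT [14]. All of these are proved below.

### B. Research gap and contributions

We know of no proof of the two theorems of [1] other than the original. Its deterministic part builds a time-varying $3\times3$ comparison matrix, expands a determinant, and imposes nine lower bounds on the offset $\Gamma$ in the stepsize rule. Its stochastic part needs six auxiliary claims for the tracking error, followed by a simultaneous induction on three sequences. None of these steps is needed here, because the gain around our cycle of estimates tends to zero and no constants have to be balanced.

**(i)** Theorem 1 proves the convergence of IR-Push-Pull with $O(1/k)$ consensus errors. It holds for every $\Gamma\ge1$ and drops the condition $2a+3b<2$ of [1]. The proof uses neither network-adapted norms nor an estimate on the motion of the Tikhonov trajectory.

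**(ii)** Theorem 2 proves the mean-square guarantees for IR-DSGT by the same argument, again for every $\Gamma\ge1$. It drops the lower bound on $\gamma\lambda$ in [1] and extends convergence from $3a+b<2$ to $a+b<1$. Unbiasedness of the samples is used in just one identity.

Our bounds hold at every iteration and display their dependence on the initial point. We do not write the remaining constants in closed form. The constants in [1] also contain an unspecified scalar, and we check that the statements there follow from ours.

**Outline of the paper.** Section II treats IR-Push-Pull and Section III treats IR-DSGT. Section IV recovers the statements of [1], and Section V concludes.

**Notation.** Points of $\mathbb R^n$ are rows, $\mathbf x\in\mathbb R^{m\times n}$ has rows $x_1,\dots,x_m$, and $\mathbf 1\in\mathbb R^m$ is the column of ones. We set $f=\sum_i f_i$ and $F=\sum_iF_i$. The matrices $\mathbf F(\mathbf x)$ and $\nabla\mathbf f(\mathbf x)$ have rows $F_i(x_i)$ and $\nabla f_i(x_i)$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.

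A *constant* is a positive number that depends only on the local functions, the weight matrices, and the scalars named in the assumptions. It never depends on $k$ or on the initial point $\mathbf x_0$. The letter $c$ denotes a constant that may change between occurrences. We write $p_k\lesssim q_k$ if $p_k\le cq_k$ for all $k\ge0$, or for all $k$ in a stated range.

## II. Deterministic setting over directed networks

**Assumption 1.** (a) The function $f$ is $\mu_f$-strongly convex, and each $\nabla f_i$ is $L_f$-Lipschitz. (b) The mapping $F$ is monotone, and each $F_i$ is $L_F$-Lipschitz. (c) Problem (1) is feasible.

Part (c) is implicit in [1]. The zero set of a continuous monotone mapping is closed and convex. Hence (1) has a unique solution $x^*$, and $\langle\nabla f(x^*),z-x^*\rangle\ge0$ whenever $F(z)=0$.

The digraph of a nonnegative matrix $\mathbf P$ has an edge $j\to i$ when $P_{ij}>0$. A *root* is a node from which every node can be reached.

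**Assumption 2.** The matrices $\mathbf R,\mathbf C\in\mathbb R^{m\times m}$ are nonnegative with positive diagonals, $\mathbf R\mathbf 1=\mathbf 1$, and $\mathbf 1^\top\mathbf C=\mathbf 1^\top$. The digraphs of $\mathbf R$ and $\mathbf C^\top$ have a common root.

**Algorithm 1 (IR-Push-Pull [1]).** Let $\mathbf D_k=\operatorname{diag}(\gamma_{1,k},\dots,\gamma_{m,k})$ hold the agents' nonnegative stepsizes, and let $\mathbf g_k=\mathbf F(\mathbf x_k)+\lambda_k\nabla\mathbf f(\mathbf x_k)$. From any $\mathbf x_0$ and $\mathbf y_0=\mathbf g_0$, iterate

$$
\mathbf x_{k+1}=\mathbf R(\mathbf x_k-\mathbf D_k\mathbf y_k),\qquad
\mathbf y_{k+1}=\mathbf C\mathbf y_k+\mathbf g_{k+1}-\mathbf g_k. \tag{2}
$$

### A. Preliminaries for the analysis of Algorithm 1

We use the convergence theorem for finite Markov chains in the following form. If a row-stochastic matrix $\mathbf P$ has a positive diagonal and its digraph has a root, then $\mathbf P^k$ converges geometrically to $\mathbf 1\pi^\top$, where $\pi$ is the unique stationary distribution.

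Apply this to $\mathbf R$ and $\mathbf C^\top$, with stationary distributions $u/m$ and $v/m$ (cf. [5]). For some constant $\sigma<1$,

$$
\|\mathbf A^k\|+\|\mathbf B^k\|\lesssim\sigma^k,\qquad\text{where}\quad
\mathbf A=\mathbf R-\tfrac1m\mathbf 1u^\top,\quad \mathbf B=\mathbf C-\tfrac1m v\mathbf 1^\top. \tag{3}
$$

**Definition 1.** Let $N=1+\|\mathbf x_0\|$. The averages and consensus errors are

$$
\bar x_k=\tfrac1m u^\top\mathbf x_k,\quad \bar y_k=\tfrac1m\mathbf 1^\top\mathbf y_k,\quad
\tilde{\mathbf x}_k=\mathbf x_k-\mathbf 1\bar x_k,\quad \tilde{\mathbf y}_k=\mathbf y_k-v\bar y_k.
$$

The regularized mapping is $G_k=\frac1m(F+\lambda_k\nabla f)$.

**Assumption 3 (Update rules).** Let $t_k=k+\Gamma$, $\gamma_k=\max_i\gamma_{i,k}=\gamma t_k^{-a}$, and $\lambda_k=\lambda t_k^{-b}$, where $\gamma,\lambda>0$, $\Gamma\ge1$, $a>b>0$, and $a+b<1$. For some $\theta>0$, the effective stepsize $\alpha_k=\frac1m u^\top\mathbf D_kv$ satisfies $\alpha_k\ge\theta\gamma_k$ for all $k$.

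Put $\mu=\mu_f/m$, $L=L_F+\lambda_0L_f$, and $\eta_k=\frac12\theta\mu\gamma_k\lambda_k$. The mapping $G_k$ is $\mu\lambda_k$-strongly monotone and $L$-Lipschitz, so it has a unique zero $x^*_{\lambda_k}$. The mean value theorem gives $0\le\lambda_k-\lambda_{k+1}\le\lambda_k/t_k$. Since $\alpha_k\lesssim\gamma_k=o(\lambda_k)$ and $t_k\gamma_k\lambda_k\to\infty$, there is a constant integer $k_0\ge1$ such that

$$
\alpha_kL^2\le\mu\lambda_k\quad\text{and}\quad 4/t_k\le\eta_k\le1\qquad\text{for }k\ge k_0. \tag{4}
$$

Because $\mathbf A\mathbf 1=0$ and $\mathbf Bv=0$, the updates (2) give

$$
\tilde{\mathbf x}_{k+1}=\mathbf A\tilde{\mathbf x}_k-\mathbf A\mathbf D_k\mathbf y_k, \tag{5}
$$

$$
\tilde{\mathbf y}_{k+1}=\mathbf B\tilde{\mathbf y}_k+(\mathbf I-\tfrac1m v\mathbf 1^\top)(\mathbf g_{k+1}-\mathbf g_k), \tag{6}
$$

$$
\bar x_{k+1}=\bar x_k-\tfrac1m u^\top\mathbf D_k\mathbf y_k. \tag{7}
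$$

They also preserve the identity $\mathbf 1^\top\mathbf y_k=\mathbf 1^\top\mathbf g_k$, so Lipschitz continuity gives

$$
\|\bar y_k-G_k(\bar x_k)\|\le L\|\tilde{\mathbf x}_k\|. \tag{8}
$$

Finally, $\|\mathbf g_k\|\lesssim1+\|\mathbf x_k\|$, so one iteration multiplies $1+\|\mathbf x_k\|+\|\mathbf y_k\|$ by at most a constant. This gives the crude bound

$$
\|\mathbf x_k\|+\|\mathbf y_k\|\le c^{k+1}N, \tag{9}
$$

which is needed only for a constant number of initial iterations.

Call a positive sequence $\beta_k$ *slow* if $t_k^2\beta_k$ is nondecreasing. For $p\le2$, the product of $t_k^{-p}$ and a positive nondecreasing sequence is slow, and sums of slow sequences are slow. This covers every use of the next lemma.

**Lemma 1 (Bounds on sequences).** Let $\beta_k$ be slow.

(i) Let $\mathbf z_{k+1}=\mathbf P\mathbf z_k+\mathbf h_k$ with $\mathbf P\in\{\mathbf A,\mathbf B\}$. If $\|\mathbf z_0\|\lesssim\beta_0$ and $\|\mathbf h_k\|\lesssim\beta_k$, then $\|\mathbf z_k\|\lesssim\beta_k$.

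(ii) If $s_k\lesssim\beta_k$ for $k\le k_0$, and $s_{k+1}\le(1-\eta_k)s_k+c\eta_k\beta_k$ for $k\ge k_0$, then $s_k\lesssim\beta_k$.

(iii) Let $0\le\omega_k\le c^{k+1}N$ and $S_k=N+\max_{j\le k}\omega_j$. If $\omega_k\lesssim N+t_k^{-\delta}S_k$ for a constant $\delta>0$, then $S_k\lesssim N$.

*Proof.* (i) For $0\le i\le k$, we have $\beta_{k-i}\le(t_k/t_{k-i})^2\beta_k\le(1+i)^2\beta_k$. Unrolling the recursion and using (3),

$$
\|\mathbf z_k\|\lesssim\sum_{i=0}^k\sigma^i\beta_{k-i}\le\beta_k\sum_{i\ge0}(1+i)^2\sigma^i .
$$

(ii) Choose a constant $K\ge2c$ with $s_k\le K\beta_k$ for $k\le k_0$. The bound propagates for $k\ge k_0$, since by (4)

$$
s_{k+1}\le K(1-\eta_k/2)\beta_k\le K(1-2/t_k)\beta_k\le K(t_k/t_{k+1})^2\beta_k\le K\beta_{k+1}.
$$

(iii) Beyond a constant index, $\omega_j\le cN+S_j/2$. After enlarging $c$, the crude bound on $\omega_j$ makes this true for all $j$. Maximizing over $j\le k$ gives $S_k\le(1+c)N+S_k/2$. ∎

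**Lemma 2 (Properties of the regularized mapping).**

(i) For $k\ge k_0$, the map $\Phi_k(z)=z-\alpha_kG_k(z)$ is $(1-\eta_k)$-Lipschitz, and $\|G_k(\Phi_k(z))\|\le(1-\eta_k)\|G_k(z)\|$.

(ii) Uniformly in $z$, we have $\|z\|\lesssim1+\|G_k(z)\|/\lambda_k$.

(iii) If $G_k(z_k)/\lambda_k\to0$, then $z_k\to x^*$.

*Proof.* (i) Expanding the square bounds the squared Lipschitz constant of $\Phi_k$ by $1-2\alpha_k\mu\lambda_k+\alpha_k^2L^2$. By (4), this is at most $1-2\eta_k\le(1-\eta_k)^2$. For the second claim, apply the first to the points $z$ and $\Phi_k(z)$ and divide by $\alpha_k$.

(ii, iii) Since $G_k(x^*)=\lambda_k\nabla f(x^*)/m$, strong monotonicity gives

$$
\mu\|z-x^*\|^2\le\big\langle G_k(z)/\lambda_k-\nabla f(x^*)/m,\ z-x^*\big\rangle. \tag{10}
$$

The Cauchy–Schwarz inequality yields (ii). In (iii), the sequence $z_k$ is therefore bounded, and $F(z_k)=mG_k(z_k)-\lambda_k\nabla f(z_k)\to0$. Every cluster point $z$ is thus a zero of $F$. Passing to the limit in (10) gives $\mu\|z-x^*\|^2\le-\frac1m\langle\nabla f(x^*),z-x^*\rangle\le0$. ∎

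### B. Convergence and rates for Algorithm 1

We measure the progress of the average by the residual $r_k=\|G_k(\bar x_k)\|$. Let $\delta=\min\{a-b,\,1-a-b\}>0$, and define

$$
S_k=N+\max_{j\le k}\,t_j\gamma_j\|\mathbf y_j\|,\qquad Q_k=N+t_k^{-\delta}S_k .
$$

Note that $Q_k\le2S_k$. We first bound the three errors, one after another, in terms of $S_k$.

**Proposition 1.** Under Assumptions 1–3,

$$
\|\tilde{\mathbf x}_k\|\lesssim\frac{S_k}{t_k},\qquad
\|\tilde{\mathbf y}_k\|\lesssim\frac{S_k}{t_k},\qquad
r_k\lesssim\frac{Q_k}{t_k\gamma_k}.
$$

*Proof. Step 1: consensus of $\mathbf x$.* By definition, $\|\mathbf D_k\mathbf y_k\|\le S_k/t_k$. The first bound follows from (5) and Lemma 1(i). Consequently,

$$
\|\mathbf x_{k+1}-\mathbf x_k\|=\|(\mathbf R-\mathbf I)\tilde{\mathbf x}_k-\mathbf R\mathbf D_k\mathbf y_k\|\lesssim S_k/t_k. \tag{11}
$$

By (8), $r_k\lesssim\|\mathbf y_k\|+\|\tilde{\mathbf x}_k\|\lesssim S_k/(t_k\gamma_k)$. Lemma 2(ii) then gives $\|\bar x_k\|\lesssim1+S_k/(t_k\gamma_k\lambda_k)\lesssim Q_k$. With the first bound and (11), this yields $\|\mathbf x_{k+1}\|\lesssim Q_k$. The gradients grow at most linearly, so

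$$
(\lambda_k-\lambda_{k+1})\big(\|\nabla\mathbf f(\mathbf x_{k+1})\|+\|\nabla f(\bar x_{k+1})\|\big)\lesssim\lambda_kQ_k/t_k. \tag{12}
$$

*Step 2: consensus of $\mathbf y$.* By (11) and (12),

$$
\|\mathbf g_{k+1}-\mathbf g_k\|\le L\|\mathbf x_{k+1}-\mathbf x_k\|+(\lambda_k-\lambda_{k+1})\|\nabla\mathbf f(\mathbf x_{k+1})\|\lesssim S_k/t_k .
$$

The second bound follows from (6) and Lemma 1(i). Together with (8), it gives

$$
\|\mathbf y_k-vG_k(\bar x_k)\|\lesssim S_k/t_k. \tag{13}
$$

*Step 3: the residual.* By (7), (13), and $\gamma_k/\lambda_k\lesssim t_k^{-\delta}$,

$$
\|\bar x_{k+1}-\Phi_k(\bar x_k)\|\lesssim\gamma_kS_k/t_k\lesssim\lambda_kQ_k/t_k .
$$

For $k\ge k_0$, Lemma 2(i) and (12) now give

$$
\begin{aligned}
r_{k+1}&\le\|G_k(\Phi_k(\bar x_k))\|+L\|\bar x_{k+1}-\Phi_k(\bar x_k)\|+(\lambda_k-\lambda_{k+1})\|\nabla f(\bar x_{k+1})\|\\
&\le(1-\eta_k)r_k+c\,\eta_k\frac{Q_k}{t_k\gamma_k}.
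\end{aligned}
$$

For $k\le k_0$, (9) gives $r_k\lesssim N\lesssim Q_k/(t_k\gamma_k)$. Lemma 1(ii) yields the third bound. ∎

**Theorem 1 (Convergence over directed networks).** Let Assumptions 1–3 hold. There is a constant $K$ such that Algorithm 1 satisfies the following for every $\mathbf x_0$ and every $k\ge0$.

(i) [Consensus of $\mathbf x$] $\ \|\mathbf x_k-\mathbf 1\bar x_k\|\le\dfrac{K(1+\|\mathbf x_0\|)}{k+\Gamma}$.

(ii) [Consensus of $\mathbf y$] $\ \|\mathbf y_k-v\bar y_k\|\le\dfrac{K(1+\|\mathbf x_0\|)}{k+\Gamma}$.

(iii) [Convergence to the optimal equilibrium] $\ \|\bar x_k-x^*_{\lambda_k}\|\le\dfrac{K(1+\|\mathbf x_0\|)}{(k+\Gamma)^{1-a-b}}$, and $\bar x_k\to x^*$.

*Proof.* By (13), Proposition 1, and $a\ge\delta$,

$$
t_k\gamma_k\|\mathbf y_k\|\lesssim t_k\gamma_kr_k+\gamma_kS_k\lesssim N+t_k^{-\delta}S_k .
$$

Lemma 1(iii) and (9) give $S_k\lesssim N$. Proposition 1 now yields (i), (ii), and $r_k/\lambda_k\lesssim Nt_k^{-(1-a-b)}$. Part (iii) follows from $\mu\lambda_k\|\bar x_k-x^*_{\lambda_k}\|\le r_k$ and Lemma 2(iii). ∎

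**Remark 1.** The consensus exponent in Theorem 1 does not depend on $a$ or $b$. In [1], an exponent close to one requires both $a$ and $b$ to be close to zero.

## III. Stochastic setting over undirected networks

Now let $f_i(x)=\mathsf E[f_i(x,\xi_i)]$ and $F_i(x)=\mathsf E[F_i(x,\xi_i)]$ in (1), and suppose that the agents observe only samples.

**Algorithm 2 (IR-DSGT [1]).** Run (2) with $\mathbf R=\mathbf C=\mathbf W$, $\mathbf D_k=\gamma_k\mathbf I$, and $\mathbf y_0=\mathbf g_0$, where the $i$th row of $\mathbf g_k$ is now $F_i(x_{i,k},\xi_{i,k})+\lambda_k\nabla f_i(x_{i,k},\xi_{i,k})$.

**Assumption 4.** The matrix $\mathbf W$ is doubly stochastic with a positive diagonal, and its graph is undirected and connected.

**Assumption 5.** The samples $\xi_{i,k}$ of $\xi_i$ are independent of each other and of $\mathbf x_0$. For every $x$, the vectors $F_i(x,\xi_i)$ and $\nabla f_i(x,\xi_i)$ are unbiased estimates of $F_i(x)$ and $\nabla f_i(x)$, with mean-square errors at most $\nu_F^2$ and $\nu_f^2$.

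In this setting, Assumption 2 holds with $u=v=\mathbf 1$. We have $\mathbf A=\mathbf B=\mathbf W-\frac1m\mathbf 1\mathbf 1^\top$ and $\alpha_k=\gamma_k$, and we take $\theta=1$. Let $\rho$ be the spectral norm of $\mathbf A$. Since $\mathbf A^\top\mathbf A=\mathbf W^\top\mathbf W-\frac1m\mathbf 1\mathbf 1^\top$, the Markov chain theorem applied to $\mathbf W^\top\mathbf W$ shows that $\rho<1$.

**Definition 2.** Let $\|Z\|_{\mathsf E}=(\mathsf E\|Z\|^2)^{1/2}$, and let $N=1+\|\mathbf x_0\|_{\mathsf E}$, which is assumed finite. With the convention $x^*_{\lambda_{-1}}=x^*_{\lambda_0}$, define

$$
\mathsf e_{1,k}=\|\bar x_k-x^*_{\lambda_{k-1}}\|_{\mathsf E}^2,\qquad
\mathsf e_{2,k}=\|\tilde{\mathbf x}_k\|_{\mathsf E}^2,\qquad
\mathsf e_{3,k}=\|\tilde{\mathbf y}_k\|_{\mathsf E}^2 .
$$

The identities (5), (7), and $\mathbf 1^\top\mathbf y_k=\mathbf 1^\top\mathbf g_k$ are unchanged, and $\|\mathbf g_k\|_{\mathsf E}\lesssim1+\|\mathbf x_k\|_{\mathsf E}$. The bound (9) and Lemma 1(i) hold in the norm $\|\cdot\|_{\mathsf E}$, with the same proofs.

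Let $\mathscr F_k$ be generated by $\mathbf x_0$ and the samples $\xi_{i,j}$ with $j<k$, so that $\mathbf x_k$ is $\mathscr F_k$-measurable. Separating the sampling error $w_k$ from $\bar y_k$, we replace (8) by

$$
\bar y_k=G_k(\bar x_k)+\epsilon_k+w_k,\qquad
\|\epsilon_k\|\le L\|\tilde{\mathbf x}_k\|,\quad \mathsf E[w_k\mid\mathscr F_k]=0,\quad \|w_k\|_{\mathsf E}\lesssim1, \tag{14}
$$

where $\epsilon_k$ is $\mathscr F_k$-measurable.

**Lemma 3 (Tikhonov trajectory).** We have $x^*_{\lambda_k}\to x^*$ and $\|x^*_{\lambda_k}-x^*_{\lambda_{k-1}}\|\lesssim1/t_k$.

*Proof.* Convergence, and hence boundedness, follows from Lemma 2(iii). For $k\ge1$, strong monotonicity gives

$$
\mu\lambda_k\|x^*_{\lambda_{k-1}}-x^*_{\lambda_k}\|\le\|G_k(x^*_{\lambda_{k-1}})\|=\tfrac1m(\lambda_{k-1}-\lambda_k)\|\nabla f(x^*_{\lambda_{k-1}})\|\lesssim\lambda_k/t_k.\qquad∎
$$

With noise, the tracker need not vanish, so its running maximum is now unweighted. Set

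$$
S_k=N+\max_{j\le k}\|\mathbf y_j\|_{\mathsf E},\qquad q=\min\{a-b,\ 2(1-a-b)\}.
$$

Note that $q=a-b$ exactly when $3a+b\le2$.

**Proposition 2.** Under Assumptions 1 and 3–5,

$$
\mathsf e_{2,k}\lesssim\gamma_k^2S_k^2,\qquad \mathsf e_{1,k}\lesssim t_k^{-q}S_k^2,\qquad \|\mathbf y_k\|_{\mathsf E}\lesssim N+t_k^{-q/2}S_k .
$$

*Proof. Step 1: consensus of $\mathbf x$.* Apply Lemma 1(i) to (5) with $\beta_k=\gamma_kS_k$.

*Step 2: the average.* Let $k\ge k_0$. By (7) and (14), $\bar x_{k+1}-x^*_{\lambda_k}=p_k-\gamma_kw_k$, where $p_k=\Phi_k(\bar x_k)-x^*_{\lambda_k}-\gamma_k\epsilon_k$ is $\mathscr F_k$-measurable. Hence

$$
\mathsf e_{1,k+1}=\|p_k\|_{\mathsf E}^2+\gamma_k^2\|w_k\|_{\mathsf E}^2 .
$$

The map $\Phi_k$ fixes $x^*_{\lambda_k}$, so Lemma 2(i), Lemma 3, and Step 1 give

$$
\|p_k\|_{\mathsf E}\le(1-\eta_k)\sqrt{\mathsf e_{1,k}}+c\,(1/t_k+\gamma_k^2S_k).
$$

Convexity of the square gives $((1-\eta)d+h)^2\le(1-\eta)d^2+h^2/\eta$ for $0<\eta\le1$. Therefore

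$$
\begin{aligned}
\mathsf e_{1,k+1}&\le(1-\eta_k)\mathsf e_{1,k}+c\,\eta_k\Big[\frac1{(t_k\gamma_k\lambda_k)^2}+\frac{\gamma_k^2}{\lambda_k^2}S_k^2+\frac{\gamma_k}{\lambda_k}\Big]\\
&\le(1-\eta_k)\mathsf e_{1,k}+c\,\eta_kt_k^{-q}S_k^2 .
\end{aligned} \tag{15}
$$

Lemma 1(ii), with (9) for $k\le k_0$, yields the second bound.

*Step 3: the tracker.* Since $x^*_{\lambda_k}$ is bounded and $a\ge q/2$, Steps 1 and 2 give

$$
\|\mathbf g_k\|_{\mathsf E}\lesssim1+\sqrt{\mathsf e_{1,k}}+\sqrt{\mathsf e_{2,k}}\lesssim N+t_k^{-q/2}S_k .
$$

The matrix $\mathbf z_k=\mathbf y_k-\mathbf g_k$ satisfies $\mathbf z_0=0$ and $\mathbf 1^\top\mathbf z_k=0$. Hence (2) gives

$$
\mathbf z_{k+1}=\mathbf A\mathbf z_k+(\mathbf W-\mathbf I)\mathbf g_k .
$$

By Lemma 1(i), $\mathbf z_k$ obeys the same bound as $\mathbf g_k$ up to a constant, and so does their sum $\mathbf y_k$. ∎

**Theorem 2 (Convergence in the stochastic setting).** Let Assumptions 1 and 3–5 hold. There is a constant $K$ such that Algorithm 2 satisfies the following for every $\mathbf x_0$ and every $k\ge0$.

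(a) [One-step bounds] If $3a+b\le2$, then

$$
\begin{aligned}
\mathsf e_{1,k+1}&\le\big(1-\tfrac12\mu_f\gamma_k\lambda_k\big)\mathsf e_{1,k}+KN^2\gamma_k^2,\\
\mathsf e_{2,k+1}&\le\tfrac{1+\rho^2}{2}\,\mathsf e_{2,k}+\tfrac{(1+\rho^2)\rho^2}{1-\rho^2}\,\gamma_k^2\,\mathsf e_{3,k},\\
\mathsf e_{3,k+1}&\le KN^2 .
\end{aligned}
$$

(b) [Rates]

$$
\mathsf e_{1,k}\le\frac{KN^2}{(k+\Gamma)^{q}},\qquad
\mathsf e_{2,k}\le\frac{KN^2}{(k+\Gamma)^{2a}},\qquad
\mathsf e_{3,k}\le KN^2 .
$$

(c) [Convergence to the optimal equilibrium] $\ \mathsf E\|\bar x_k-x^*\|^2\to0$.

*Proof.* Proposition 2, (9), and Lemma 1(iii) give $S_k\lesssim N$. Since $\mathsf e_{3,k}\le\|\mathbf y_k\|_{\mathsf E}^2$, Proposition 2 proves (b). Part (c) follows from (b) and Lemma 3.

In (a), we have $q=a-b$, so $\eta_kt_k^{-q}\lesssim\gamma_k^2$. Using (15) for $k\ge k_0$ and (b) for $k<k_0$, we get $\mathsf e_{1,k+1}\le\mathsf e_{1,k}+cN^2\gamma_k^2$. Also, $\gamma_k\lambda_k\mathsf e_{1,k}\lesssim N^2\gamma_k^2$ by (b). These two facts give the first inequality.

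For the second, (5) gives $\|\tilde{\mathbf x}_{k+1}\|\le\rho(\|\tilde{\mathbf x}_k\|+\gamma_k\|\tilde{\mathbf y}_k\|)$. The case $\rho=0$ is trivial. Otherwise, apply $(d+h)^2\le(1+\zeta)d^2+(1+\zeta^{-1})h^2$ with $\zeta=(1-\rho^2)/(2\rho^2)$ and take expectations. The third inequality is part of (b). ∎

## IV. Comparison with the original statements

The hypotheses of [1, Theorems 1 and 2] imply ours. In the stochastic case, note that $a>b$ and $3a+b<2$ give $a+b<1$ and $q=a-b$. The asymptotic conclusions are the same, so only the constants remain to be compared.

The constants in [1] involve a scalar $M$. It is only asserted to exist, through inequalities that remain valid when $M$ increases. We show that both theorems of [1] hold with $M=cN$, and that their constants must depend on the initial point.

**Directed networks.** Put $p=1-a-b$. For $k\ge1$ and two fixed norms $\|\cdot\|_{\mathbf R}$ and $\|\cdot\|_{\mathbf C}$, Theorem 1 of [1] bounds $\|\tilde{\mathbf x}_{k+1}\|_{\mathbf R}$ and $\|\tilde{\mathbf y}_{k+1}\|_{\mathbf C}$ by

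$$
\frac{\max\{(\Gamma+1)^p\|\Delta_1\|,\ 4\Theta/(\mu_f\lambda\gamma\theta)\}}{(k+\Gamma-1)^p}. \tag{16}
$$

Here $\Delta_1=(\|\bar x_1-x^*_{\lambda_0}\|,\|\tilde{\mathbf x}_1\|_{\mathbf R},\|\tilde{\mathbf y}_1\|_{\mathbf C})$ and $\Theta\ge\sqrt3M/\mu_f$. All norms on $\mathbb R^{m\times n}$ are equivalent, and $t_{k+1}\ge(k+\Gamma-1)^p$. Thus our Theorem 1 gives (16) with $M=cN$.

**Undirected networks.** The recursions in [1, Theorem 2(a)] are those of our Theorem 2(a), with additional nonnegative terms on the right and with scalars $\theta_3$ and $\theta_9$ in place of $KN^2$. Both scalars are at least a constant times $M^2$, and the other coefficients do not involve $M$.

The three constants $\hat{\mathsf e}_i$ in [1, Theorem 2(b)] are fixed positive multiples of $\theta_3$, because the initial errors and $\theta_9$ cancel from their definitions. So $M=cN$ again suffices. The case $k=0$ shows that $\theta_3$ must grow with the initial error, and the proof in [1] enlarges it accordingly.

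**Remark 2.** The scalar $\Theta$ in (16) cannot be independent of $\mathbf x_0$ either. Take $m=2$, $n=1$, $F_i(x)=4x$, $f_i(x)=x^2/2$, equal stepsizes, and

$$
\mathbf R=\mathbf C=\tfrac14\begin{pmatrix}3&1\\1&3\end{pmatrix},\qquad \mathbf x_0=s\begin{pmatrix}1\\-1\end{pmatrix},\quad s>0 .
$$

Both norms may be taken Euclidean. All averages and all $x^*_{\lambda_k}$ vanish. The iterates are multiples of $\mathbf x_0$ with coefficients independent of $s$, and $\mathbf R\mathbf x_0=\mathbf x_0/2$. As $\Gamma\to\infty$, (2) gives

$$
\mathbf x_1\to\tfrac12\mathbf x_0,\qquad \mathbf x_2\to\tfrac14\mathbf x_0,\qquad \mathbf y_1\to0,\qquad \mathbf y_2\to-\mathbf x_0 .
$$

Hence $\|\tilde{\mathbf y}_2\|>(1+1/\Gamma)^p\|\Delta_1\|$ for every sufficiently large $\Gamma$. For any such $\Gamma$, the bound (16) at $k=1$ forces $\Theta$ to grow linearly in $s$. This is the growth provided by the factor $N$.

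## V. Concluding remarks

Both convergence theorems follow from one cycle of estimates. The size of the tracker controls the consensus error, the consensus error controls the average, and the average controls the tracker. The conditions $a>b$ and $a+b<1$ say that $\gamma_k/\lambda_k$ and $1/(k\gamma_k\lambda_k)$ vanish, and these two quantities bound the gain around the cycle. For this reason, the size of the initial stepsize affects only the constants.
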